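\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicdo{\relax}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Br}{\mathrm{Br}}

\title{The price of protecting every class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A probabilistic classifier can be protected against changes in the data distribution
  at an arbitrarily low price in log loss.
  This paper shows that, with $K\ge3$ classes, the same is not true class by class.
  Suppose that the protected classifier may exceed the base classifier's cumulative one-vs-rest log loss
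  by at most $a>0$ on each class.
  Its worst-case log-loss regret to a recalibrated classifier can be kept bounded if and only if $a>\ln(K-1)$.
  For $a<\ln(K-1)$ the optimal regret over a known horizon $N$ is of order $\sqrt N$.
  The lower bounds use a single Cox calibrating function and need untruncated base probabilities.
  In binary classification there is no such threshold for any finite set of continuous mixable proper loss functions.
  For protection in the log and Brier losses together, we find the optimal regret exactly,
  for all positive prices and any number of classes.
\end{abstract}

\section{Introduction}

Vovk, Petej, and Gammerman \cite{VPG} insure a trained classifier against changes in the data distribution
by recalibrating its predictions online.
Their Composite Jumper predictor competes with switching sequences of calibrating functions,
and its cumulative log loss never exceeds that of the base classifier by more than $\ln\frac1\pi$.
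This \emph{price of protection} can be made as low as we wish by taking the parameter $\pi$ close to 1.
The only penalty is the constant $\ln\frac1{1-\pi}$ in the regret bound.

The price is measured by the log loss of the whole probability vector.
Often, however, different coordinates of that vector go to different users.
In the multiclass experiment of \cite{VPG} the classes are three buildings,
and someone responsible for one building needs only the probability of that building.
(The later experiments of \cite{Petej} also assess calibration class by class.)
A low overall price is no guarantee for such a user.
This suggests two questions about how far the guarantee of \cite{VPG} can be strengthened.
\begin{description}
\item[Every class]
  Can the price be made low for the one-vs-rest log losses of all classes at once,
  still with a constant penalty?
\item[Several loss functions]
  It is noted in \cite[Section 6]{VPG} that the Brier loss can be used instead of the log loss.
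  Can the price be made low for both, and with what penalty?
\end{description}
The answer to the first question is no.
With $K\ge3$ classes and unrestricted base predictions,
a constant penalty is possible exactly when the common price exceeds $\ln(K-1)$.
Below this threshold the optimal penalty over $N$ steps is of order $\sqrt N$.
The hard example resembles Scenario 1 of \cite[Section 5]{VPG}: one of the classes stops occurring.
The answer to the second question is yes, and the optimal penalty is the sum of the two separate penalties.

The closest earlier result is due to Chernov and Vovk \cite{CV}
(see \cite{CKZV} for the method with more than two outcomes).
They obtain constant regret for finitely many mixable proper loss functions simultaneously.
Applied with unequal weights, their argument gives prices $\ln\frac1{\pi_j}$ and penalty $-\ln(1-\sum_j\pi_j)$,
provided $\sum_j\pi_j<1$.
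It therefore needs a price above $\ln K$ per class,
and it gives nothing for two loss functions at the value $\pi=0.5$ recommended in \cite{VPG}.
We determine what happens beyond this range.
Recent work on many proper losses concerns orders of growth of regret,
either for constant benchmarks \cite{FLMS} or for binary labels \cite{LLR};
for finite sets of mixable losses, \cite{LLR} has a bound of the same order as \cite{CV}.
Favouring one expert under a single loss function is studied in \cite{EKMW,Koolen},
and a constraint on a secondary loss in \cite{BS}.

Section~\ref{sec:prices} gives the definitions, Section~\ref{sec:algorithms} two protection algorithms,
and Section~\ref{sec:results} the results.
Section~\ref{sec:conclusion} lists what is left open.
The proofs are in two appendixes.

\section{Prices of protection}
\label{sec:prices}

The label space is $\{1,\dots,K\}$, and a \emph{prediction} is a probability vector $p=(p(1),\dots,p(K))$.
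At step $n=1,2,\dots$ Reality announces a \emph{base prediction} $p_n$
and a \emph{candidate prediction} $q_n$ with the same support.
A \emph{protector} then outputs a prediction $p'_n$, which may depend on everything announced so far.
Finally Reality announces a label $y_n$ in the support of $p_n$.
No stochastic assumptions are made.

The candidate is the recalibrated prediction that we would like to follow,
such as the output of the Composite Jumper.
In our lower bounds it is simply $q_n=f_\beta(p_n)$, where
\[
  f_\beta(p)(y):=\frac{p(y)^\beta}{\sum_{y'}p(y')^\beta}
\]
is the multiclass form \cite{VPG} of one of Cox's calibrating functions \cite{Cox}.
The function $f_2$ belongs to the family used in the experiments of \cite{VPG}.

The \emph{overall} log loss is $\lambda_0(y,p):=-\ln p(y)$.
The log loss \emph{of class} $j\in\{1,\dots,K\}$ is
\[
  \lambda_j(y,p):=
  \begin{cases}
    -\ln p(j) & \text{if $y=j$}\\
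    -\ln(1-p(j)) & \text{if $y\ne j$}.
  \end{cases}
\]
Let $\bpi=(\pi_0,\dots,\pi_K)\in[0,1)^{K+1}$.
A \emph{$\bpi$-protector} is a protector that guarantees
\begin{equation}\label{eq:price}
  \sum_{i=1}^n\bigl(\lambda_j(y_i,p'_i)-\lambda_j(y_i,p_i)\bigr)\le\ln\frac1{\pi_j}
\end{equation}
for all $n$, all $j=0,\dots,K$, and all moves of Reality.
Setting $\pi_j=0$ leaves $\lambda_j$ unprotected.
The \emph{regret} of a protector is
\[
  \Reg_n:=\sum_{i=1}^n\ln\frac{q_i(y_i)}{p'_i(y_i)}.
\]
We are interested in
\[
  R_N(\bpi):=\inf\,\sup\,\max_{0\le n\le N}\Reg_n,
  \qquad
  R_\infty(\bpi):=\lim_{N\to\infty}R_N(\bpi),
\]
where the $\inf$ is over $\bpi$-protectors and the $\sup$ is over Reality's moves.
A protector designed for $N$ steps can always be continued by $p'_n:=p_n$.

It is convenient to write \eqref{eq:price} multiplicatively.
When discussing a single step we drop the index $n$ and set
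\[
  L_j(y):=\exp\bigl(\lambda_j(y,p')-\lambda_j(y,p)\bigr).
\]
The \emph{weight} $b_j$ starts from $\pi_j$ and is multiplied by $L_j(y)$ at each step; zero weights stay zero.
Then \eqref{eq:price} says that no weight ever exceeds 1.

\section{Protecting class probabilities}
\label{sec:algorithms}

Both our algorithms are instances of defensive forecasting \cite{CV,CKZV}.
They search for an auxiliary prediction $r$ and output a prediction $p'$ obtained by moving $r$ towards $p$.
In both, $r$ is concentrated on the support of $p$, and $y$ ranges over that support.

\begin{algorithm}[bt]
  \caption{Product protector (requires $b_0<1$ and $b_1+\dots+b_K<1$)}
  \label{alg:product}
  \begin{algorithmic}[1]
    \For{$n=1,2,\dots$:}
      \State $B:=b_1+\dots+b_K$
      \State find $r$ such that, for $p':=b_0p_n+(1-b_0)r$ and all $y$,\label{ln:find}
      \Statex \qquad\qquad $(1-B)\,q_n(y)/r(y)+\sum_{j=1}^K b_jL_j(y)\le1$
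      \State output $p'_n:=p'$ and read $y_n$
      \State $b_j:=b_jL_j(y_n)$ for $j=0,\dots,K$
    \EndFor
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:product} applies when the class weights sum to less than 1.
For $b_0=0$ it is the method of Chernov and Vovk.
The new point is that $b_0$ is kept out of the sum, so that it can be arbitrarily close to 1.

\begin{algorithm}[bt]
  \caption{Cautious protector}
  \label{alg:cautious}
  \begin{algorithmic}[1]
    \State $A:=1/4$ and $z_j:=\bar\pi$ for $j=0,\dots,K$
    \For{$n=1,2,\dots$:}
      \State find $r$ that minimizes, for $p':=T(r)$,
      \Statex \qquad\qquad $\max_y\bigl(A\,(q_n(y)/p'(y))^\gamma+\sum_{j=0}^K\phi(z_jL_j(y))\bigr)$
      \State output $p'_n:=p'$ and read $y_n$
      \State $A:=A\,(q_n(y_n)/p'_n(y_n))^\gamma$ and $z_j:=z_jL_j(y_n)$ for $j=0,\dots,K$
    \EndFor
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cautious} applies at all positive prices.
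Its parameters are $\bar\pi\in[3/4,1)$, $\eta\ge2$, $\epsilon>0$, and $\gamma>0$.
Set
\[
  \psi(z):=z^\eta+\epsilon(1+z),
  \qquad
  \phi(z):=\min(z,\psi(z)),
  \qquad
  t:=1-1/\eta.
\]
We require
\begin{equation}\label{eq:parameters}
  (K+1)\psi(\bar\pi)\le1/2,
  \qquad
  \gamma\le\epsilon^2/\eta,
\end{equation}
which can be achieved for any $\bar\pi$.
An index $j\in\{0,\dots,K\}$ is \emph{exposed} if $\psi(z_j)<z_j$.

The map $T$ moves the exposed coordinates of $r$ most of the way to the base prediction.
Put $v:=p-r$, and let $D$ be the set of exposed classes in the support of $p$.
\begin{itemize}
\item
  If index 0 is exposed or $D$ is the whole support, the step is \emph{uniform}, and $T(r):=r+tv$.
\item
  Otherwise, let $s:=\sum_{j\in D}v(j)$ and $D':=\{j\notin D: s\,v(j)<0\}$, and set
  \[
    T(r)(j):=r(j)+
    \begin{cases}
      t\,v(j) & \text{if $j\in D$}\\
      t\,v(j)\,|s|\big/\sum_{i\in D'}|v(i)| & \text{if $j\in D'$}\\
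      0 & \text{otherwise}.
    \end{cases}
  \]
\end{itemize}
In the second case the classes in $D'$ absorb just enough mass to keep the total equal to 1.
Since $\sum_{i\in D'}|v(i)|\ge|s|$, each $T(r)(j)$ lies between $r(j)$ and $r(j)+tv(j)$.
In particular, $T(r)\ge r/\eta$.
The map $T$ is continuous, including where $s=0$, because the corrections outside $D$ are at most $|s|$.

\section{A threshold for the price}
\label{sec:results}

Number the classes so that $\pi_1\ge\dots\ge\pi_K$, and let
\[
  \sigma:=\pi_1+\dots+\pi_{K-1}
\]
be the sum of all class weights except the smallest.

\begin{theorem}\label{thm:main}
  Fix $K\ge3$ and $\bpi\in[0,1)^{K+1}$.
  \begin{enumerate}
  \item[(a)]
    If $\sigma<1$, there is a $\bpi$-protector whose regret is bounded above by a constant
    for all $n$ and all moves of Reality.
    Moreover,
    \begin{equation}\label{eq:exact}
      R_\infty(\bpi)\ge\ln\frac1{1-\pi_0}+\ln\frac1{1-\sigma},
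    \end{equation}
    and Algorithm~\ref{alg:product} attains this bound when $\pi_K=0$.
  \item[(b)]
    If $\sigma=1$, then $R_N(\bpi)\ge\frac12\ln N-O(\ln\ln N)$.
    When $\pi_K=0$, we also have $R_N(\bpi)\le\frac12\ln N+O(1)$.
  \item[(c)]
    If $\sigma>1$, then $R_N(\bpi)=\Theta(\sqrt N)$.
  \end{enumerate}
  The implicit constants depend on $K$ and $\bpi$.
  The lower bound in (c) holds even if $q_n=f_2(p_n)$ for all $n$,
  and those in (a) and (b) hold even if $q_n=f_3(p_n)$ for all $n$.
\end{theorem}

If all classes have the same price $a$, then $\sigma=(K-1)e^{-a}$, which gives the threshold $\ln(K-1)$.
The overall price $\ln\frac1{\pi_0}$ has no effect on the threshold.
Two users are already enough to cause trouble:
protecting two of three classes at a price below $\ln2$ forces regret of order $\sqrt N$.

Let us compare this with \cite[Theorem 1]{VPG}.
For $\sigma<1$ we can take the Composite Jumper (with Cox's functions, $\beta>0$) as the candidate.
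Its regret bound then survives, up to an additive constant, together with all the guarantees \eqref{eq:price}.
For $\sigma>1$ no algorithm has a bound of that form.
Indeed, for a small jumping rate $J$ and the constant sequence $f_2,f_2,\dots$,
the bound of \cite{VPG} is $\ln\frac1J+O(1+Jn)$.
By (c), applied with $N$ a small multiple of $J^{-2}$,
a bound $C+O(Jn)$ valid for all $n$ needs $C=\Omega(1/J)$.
So the cost of a single switch rises from $\ln\frac1J$ to at least order $\frac1J$.

Here is the idea of the lower bound for $K=3$.
The base prediction is always $(\frac{1-\delta}2,\frac{1-\delta}2,\delta)$, and class 3 never occurs.
To avoid regret of about $\delta$ per step, the protector has to hand the mass $\delta$ to classes 1 and 2.
Mass given to class 1 harms its user when the label is 2, and vice versa.
This lets Reality move weight between the two users while almost preserving $b_1+b_2$.
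After about $\delta^{-2}$ steps nearly all of it belongs to one user, which is impossible if $b_1+b_2>1$.
The protector can reduce the sum only by leaving part of the mass unused, at a total cost of order $\delta^{-1}$.
The user of the vanishing class benefits from the recalibration, and this is why $\sigma$ omits one weight.

\begin{remark}
  The lower bound in (c) uses base probabilities of order $N^{-1/2}$ and, for $K>3$, zero probabilities.
  Parts (a) and (b) also use both.
  For $K=3$ and base probabilities truncated at a fixed level, as in the experiments of \cite{VPG},
  the proof of (c) applies only to horizons up to the order of the inverse square of that level.
  Randomization does not help: our loss functions are convex in the prediction,
  so a protector whose guarantees hold in expectation on each fixed sequence can be replaced by its mean.
\end{remark}

\begin{remark}
  For $M$ proper 1-mixable loss functions and two experts, the regret bound of \cite{CV} is $\ln(2M)$,
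  and \cite{CV} asks whether the dependence on $M$ is optimal.
  The question is posed for binary labels.
  In its multiclass version, Theorem~\ref{thm:main} with $M=K+1$ shows that
  any bound valid at all times must exceed $\ln(M-2)$.
\end{remark}

\subsection*{The Brier loss and the binary case}

A loss function $\lambda$ is \emph{proper} if $\E_r\lambda(\cdot,r)\le\E_r\lambda(\cdot,p)$ for all $r$ and $p$,
where $\E_r$ is the expectation over a label drawn from $r$.
It is \emph{1-mixable} if every convex combination of the functions $e^{-\lambda(\cdot,p)}$
is dominated by one of these functions;
any mixable loss function can be scaled to be 1-mixable.
The Brier loss $\lambda_\Br(y,p):=\sum_j(1_{y=j}-p(j))^2$ is proper,
and it is 1-mixable for every $K$ \cite[Theorem 1]{VZ}.
Prices, weights, and $R_\infty$ are defined for any set of loss functions as in Section~\ref{sec:prices}.
Regret is still measured in the overall log loss.

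\begin{theorem}\label{thm:second}
  All weights below are arbitrary numbers in $[0,1)$.
  \begin{enumerate}
  \item[(a)]
    Let $K\ge2$.
    For protection in the overall log loss at price $\ln\frac1{\pi_0}$
    and in the Brier loss at price $\ln\frac1{\pi_\Br}$,
    \[
      R_\infty=\ln\frac1{1-\pi_0}+\ln\frac1{1-\pi_\Br}.
    \]
    One protector attains this for all horizons.
    The lower bound holds even if $q_n=f_2(p_n)$ for all $n$.
  \item[(b)]
    Let $K=2$.
    Any $M$ proper 1-mixable loss functions that are finite and continuous on the interior of the simplex
    can be protected at prices $\ln\frac1{\pi_1},\dots,\ln\frac1{\pi_M}$
    with $\Reg_n\le\sum_{j=1}^M\ln\frac1{1-\pi_j}$ for all $n$.
  \end{enumerate}
\end{theorem}

For $\pi_0=\pi_\Br=0.5$ the optimal regret is $\ln4$.
Part (b) shows that the threshold of Theorem~\ref{thm:main} is not caused by the number of loss functions alone.
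With two labels, any departure from the base prediction helps all users on one label and harms them all on the other.
With three labels, their interests can be opposed.

\section{Conclusion}
\label{sec:conclusion}

An arbitrarily low price and a constant penalty remain compatible when the Brier loss is added to the log loss.
They are not compatible when each of three or more classes has to be protected.

Theorem~\ref{thm:main} locates the threshold for all weights, but it leaves two quantities undetermined when $\pi_K>0$.
One is the exact value of $R_\infty$ for $\sigma<1$.
The other is the growth rate at $\sigma=1$, which we only place between $(\frac12-o(1))\ln N$ and $O(\sqrt N)$.
Our $O(\sqrt N)$ bound uses knowledge of $N$.
We have not studied the running time or the empirical performance of the two algorithms.

\begin{thebibliography}{99}
\bibitem{BS} A.~Blum and H.~Shao. Online learning with primary and secondary losses. arXiv:2010.14670, 2020.
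\bibitem{CKZV} A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, and V.~Vovk. Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science}, 411:2647--2669, 2010.
\bibitem{CV} A.~Chernov and V.~Vovk. Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.
\bibitem{Cox} D.~R. Cox. Two further applications of a model for binary regression. \emph{Biometrika}, 45:562--565, 1958.
\bibitem{EKMW} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72:21--37, 2008.
\bibitem{FLMS} R.~Frongillo, H.~Luo, N.~A. Mehta, and J.~Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.
\bibitem{Koolen} W.~M. Koolen. The Pareto regret frontier. In \emph{Advances in Neural Information Processing Systems 26}, 2013.
\bibitem{Levin} L.~A. Levin. Uniform tests of randomness. \emph{Soviet Mathematics Doklady}, 17:337--340, 1976.
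\bibitem{LLR} J.~Liu, H.~Luo, and L.~J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.
\bibitem{Petej} I.~Petej. Protected probabilistic classification library. arXiv:2509.11267, 2025.
\bibitem{VPG} V.~Vovk, I.~Petej, and A.~Gammerman. Protected probabilistic classification. arXiv:2107.01726, 2021.
\bibitem{VZ} V.~Vovk and F.~Zhdanov. Prediction with expert advice for the Brier game. \emph{Journal of Machine Learning Research}, 10:2445--2471, 2009.
\end{thebibliography}

\appendix

\section{Proofs of the upper bounds}

At each step we discard the classes outside the support of $p$.
Our protectors give them probability 0, so their weights do not change.
If only one class remains, then $p'=p=q$ and nothing changes.
We can therefore assume that $0<p(y)<1$ and $q(y)>0$ for all $y$.
The expectation $\E_r$ is a sum over the support of $r$.

The first lemma is a standard form of Levin's lemma \cite{Levin,CKZV}.

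\begin{lemma}\label{lem:levin}
  Let $G(r,y)\in[0,\infty]$ be continuous in $r$, and let $\E_rG(r,\cdot)\le C<\infty$ for all predictions $r$.
  Then there is $r$ such that $G(r,y)\le C$ for all $y$.
\end{lemma}

\begin{proof}
  The sets $F_y:=\{r:G(r,y)\le C\}$ are closed, and each $r$ belongs to $F_y$ for some $y$ in its support.
  By the Knaster--Kuratowski--Mazurkiewicz lemma, such sets have a common point.
\end{proof}

\begin{lemma}\label{lem:between}
  Suppose $p'(y)$ lies between $r(y)$ and $p(y)$ for all $y$.
  Then $\E_rL_j\le1$ for $j=0,\dots,K$.
  Let $v=p-r$ and $t=1-1/\eta$ with $\eta>1$.
  If $j=0$ and $p'=r+tv$, or if $j\ge1$ and $p'(j)=r(j)+tv(j)$, then
  \[
    \E_rL_j^\eta\le1,
    \qquad
    \E_rL_j=1-\frac t\eta\,d_j,
  \]
  where
  \[
    d_0:=\sum_y\frac{v(y)^2}{p'(y)},
    \qquad
    d_j:=\frac{v(j)^2}{p'(j)(1-p'(j))}\quad(j\ge1).
  \]
\end{lemma}

\begin{proof}
  It suffices to treat $j=0$, since the other cases follow by merging all labels different from $j$.
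  Sum the identity
  \begin{equation}\label{eq:identity}
    \frac{rp}{p'}=r+p-p'+\frac{(r-p')(p-p')}{p'}
  \end{equation}
  over the labels with $p'(y)>0$, which include the support of $r$.
  The last term is nonpositive, so $\E_rL_0\le1$.
  If $p'=r+tv$, all labels take part and the last term is $-t(1-t)v^2/p'$.
  In this case also $r=p'(\eta-(\eta-1)L_0)$.
  As $x^{\eta-1}(\eta-(\eta-1)x)\le1$ for all $x\ge0$, we get $\E_rL_0^\eta\le\E_{p'}L_0=1$.
\end{proof}

\begin{lemma}\label{lem:product}
  Started from $b_0<1$ and $B<1$, Algorithm~\ref{alg:product} is well defined,
  preserves these inequalities, and has regret at most $-\ln((1-b_0)(1-B))$ at all times.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:between}, the left-hand side in line~\ref{ln:find} has $\E_r$ at most $(1-B)+B$.
  So a suitable $r$ exists by Lemma~\ref{lem:levin}, and it is necessarily positive.
  Let $b_0'$ and $B'$ be the values after the label $y$.
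  Line~\ref{ln:find} and the definition of $p'$ give
  \[
    0<\frac{q(y)}{r(y)}\le\frac{1-B'}{1-B},
    \qquad
    0<\frac{r(y)}{p'(y)}=\frac{1-b_0'}{1-b_0}.
  \]
  Multiply these relations and telescope over the steps.
\end{proof}

For Algorithm~\ref{alg:cautious} put $V:=A+\sum_{j=0}^K\phi(z_j)$ and $\Gamma:=K\eta^3/(16\epsilon^2)$.
Initially $V\le3/4$, by \eqref{eq:parameters}.
Since $A=\frac14e^{\gamma\Reg_n}$ and $\phi(z)>1$ for $z>1$,
\begin{equation}\label{eq:V}
  V\le1
  \quad\Longrightarrow\quad
  \Reg_n\le\frac{\ln4}\gamma
  \text{ and $z_j\le1$ for all $j$}.
\end{equation}

\begin{lemma}\label{lem:cautious}
  Suppose $V\le1$ before a step of Algorithm~\ref{alg:cautious}.
  Whatever the label, $V$ does not increase if the step is uniform,
  and increases by at most $\Gamma\gamma^2$ otherwise.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:levin}, it suffices to bound the expected increase under an arbitrary $r$, with $p'=T(r)$.
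  Let $\chi:=\E_r(r/p')-1\ge0$.
  Since $\gamma<1/2$, H\"older's inequality gives
  \[
    \E_r(q/p')^\gamma
    \le\bigl(\E_r(q/r)\bigr)^\gamma\bigl(\E_r(r/p')\bigr)^\gamma
    \le1+\gamma\chi.
  \]
  As $A\le1$, the expected increase of $A$ is at most $\gamma\chi$.

  Now we use Lemma~\ref{lem:between}.
  If $j$ is not exposed, then $\E_r\phi(z_jL_j)\le z_j\E_rL_j\le z_j=\phi(z_j)$.
  If $j$ is exposed, then $z_j>\psi(z_j)\ge\epsilon$, and so
  \[
    \E_r\phi(z_jL_j)\le\E_r\psi(z_jL_j)\le\phi(z_j)-\frac{\epsilon^2t}\eta\,d_j.
  \]
  The expected increase of $V$ is therefore at most
  \begin{equation}\label{eq:drift}
    \gamma\chi-\frac{\epsilon^2t}\eta\sum_{j\text{ exposed}}d_j.
  \end{equation}

  At a uniform step $\chi=t^2d_0$.
  The sum in \eqref{eq:drift} is at least $d_0$, because $\sum_{j\ge1}d_j\ge d_0$.
  So \eqref{eq:drift} is nonpositive by \eqref{eq:parameters}.
  At any other step, $p'\ge r/\eta$ implies
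  \[
    \chi=\E_r\frac{r-p'}{p'}
    \le\eta\sum_y(r(y)-p'(y))^+
    =\frac\eta2\|r-p'\|_1
    \le\eta t\sum_{j\in D}|v(j)|.
  \]
  Since $d_j\ge4v(j)^2$, the expression \eqref{eq:drift} is at most
  \[
    t\sum_{j\in D}\Bigl(\gamma\eta|v(j)|-\frac{4\epsilon^2}\eta v(j)^2\Bigr)\le\Gamma\gamma^2.
    \qedhere
  \]
\end{proof}

\subsection*{Upper bounds in Theorem~\ref{thm:main}}

\emph{Part (c).}
Take $\bar\pi\in[3/4,1)$ with $\bar\pi\ge\max_j\pi_j$, choose $\eta$ and $\epsilon$ as in \eqref{eq:parameters},
and set $\gamma:=\min(\epsilon^2/\eta,(4\Gamma N)^{-1/2})$.
By Lemma~\ref{lem:cautious} and induction, $V\le1$ during the first $N$ steps.
Since $b_j=\pi_jz_j/\bar\pi$, \eqref{eq:V} shows that Algorithm~\ref{alg:cautious}
respects all prices and has regret $O(\sqrt N)$.
This holds for every $\bpi$.

\emph{Part (a).}
If $\pi_K=0$, apply Lemma~\ref{lem:product}.
In general, choose $\xi>0$ and $\bar\pi\in[3/4,1)$ with $\bar\pi>\max(\pi_0,\sigma+\xi)$.
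Choose $\eta$ and $\epsilon$ so that $\psi(\bar\pi)\le\min(\xi,\frac1{2(K+1)})$, and set $\gamma:=\epsilon^2/\eta$.
Run Algorithm~\ref{alg:cautious} for as long as all $K$ classes are exposed.
These steps are uniform, so $V\le3/4$ after each of them and \eqref{eq:V} applies.

Suppose some class $j$ ceases to be exposed.
Then $z_j=\phi(z_j)\le3/4\le\bar\pi$, and hence $z_j\le\psi(z_j)\le\psi(\bar\pi)\le\xi$.
The initial weights of the other classes sum to at most $\sigma$, so at this moment
\[
  b_0\le\pi_0/\bar\pi<1,
  \qquad
  B\le(\sigma+\xi)/\bar\pi<1.
\]
Switch to Algorithm~\ref{alg:product}.
By Lemma~\ref{lem:product}, the total regret never exceeds
\[
  \frac{\ln4}\gamma+\ln\frac{\bar\pi}{\bar\pi-\pi_0}+\ln\frac{\bar\pi}{\bar\pi-\sigma-\xi}.
\]

\emph{Part (b).}
Let $\pi_K=0$, $\sigma=1$, and $h:=N^{-1/2}$.
Run Algorithm~\ref{alg:product} with the initial weights $\pi_j^{1+h/2}$.
Its class weights sum to at most $\pi_1^{h/2}$, where $\pi_1\in(0,1)$, so its regret is at most $\ln\frac1h+O(1)$.
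In parallel, run the protector of part (c) for the weights $\pi_j^{1/2}$.
Output the mixture of the two predictions with the coefficients $1-h$ and $h$, respectively.
All $\lambda_j$ are convex in the prediction, and $(1-h)(1+h/2)+h/2\le1$, so the mixture satisfies \eqref{eq:price}.
Its regret is at most $\ln\frac1h+O(1)+O(h\sqrt N)=\frac12\ln N+O(1)$.
\qed

\subsection*{Upper bounds in Theorem~\ref{thm:second}}

Let $\lambda$ be proper, 1-mixable, and finite at $p$ and $p'$,
and put $L:=e^{\lambda(\cdot,p')-\lambda(\cdot,p)}$.
We need the known inequality \cite{CV,CKZV}
\begin{equation}\label{eq:super}
  \E_{p'}L\le1.
\end{equation}
To check it, apply mixability to $p'$ and $p$ with the coefficients $1-h$ and $h$.
By propriety, the resulting prediction is no better than $p'$ under $\E_{p'}$.
Hence $\E_{p'}\ln(1-h+hL)\le0$, and it remains to divide by $h$ and let $h\to0$.

\emph{Part (a).}
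Run Algorithm~\ref{alg:product} with the Brier weight in place of the class weights.
The proof of Lemma~\ref{lem:product} only needs $\E_rL\le1$.
Propriety and Jensen's inequality give $\E_pL\ge1$,
while \eqref{eq:super} says that $b_0\E_pL+(1-b_0)\E_rL\le1$.
So indeed $\E_rL\le1$.

\emph{Part (b).}
Call the labels 0 and 1, in such a way that $q(1)\ge p(1)$ at the current step.
Suppose that all $b_j<1$, and put
\[
  X_j(y):=\frac{1-b_jL_j(y)}{1-b_j},
  \qquad
  H(y):=p'(y)\prod_{j=1}^MX_j(y).
\]
Increase $p'(1)$ continuously from $p(1)$, where $H=p$.
A proper binary loss function is nondecreasing in $p'(1)$ on label 0 and nonincreasing on label 1,
so $X_j(0)\le1\le X_j(1)$.
Until $H(0)$ reaches 0, all $X_j(0)$ are positive and $H(0)\le p'(0)$.
Hence there is a first point, with $p'(1)\le q(1)$, at which $H(0)=q(0)$.
Output this $p'$.

The $X_j$ are positive nondecreasing functions of $y$, and $\E_{p'}X_j\ge1$ by \eqref{eq:super}.
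Chebyshev's association inequality gives $H(0)+H(1)=\E_{p'}\prod_jX_j\ge1$.
Therefore $H(y)\ge q(y)$ for both labels.
So all weights stay below 1, and $\Reg_n-\sum_j\ln(1-b_j)$ never increases.
\qed

\section{Proofs of the lower bounds}

For distinct classes $i,j<K$ and $\delta\in(0,0.1]$,
let $p^{ij}$ give probability $\frac{1-\delta}2$ to each of $i$ and $j$ and probability $\delta$ to $K$.
For $\beta\in\{2,3\}$, the candidate $q=f_\beta(p^{ij})$ satisfies
\[
  q(i)=q(j)=\frac1{2(1+\kappa)},
  \qquad
  \kappa:=2^{\beta-1}\Bigl(\frac\delta{1-\delta}\Bigr)^\beta\le2.5\,\delta^2.
\]
The main lemma says that Reality can pool the weights of $K-1$ classes, unless the regret is large.

\begin{lemma}\label{lem:pool}
  Let $K\ge3$, $m\ge1$, $M:=(K-2)m$, and $w\ge0$.
  Let the initial weights $b_1,\dots,b_{K-1}\in[0,1]$ have sum $\sigma$.
  Suppose that, for $M$ steps with $q_n=f_\beta(p_n)$,
  a protector guarantees that these weights stay at most 1 and that its regret stays finite.
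  Then Reality can play these steps, never using the label $K$, so that at the end some $j<K$ satisfies
  \[
    we^{\Reg_M}+6\delta\Reg_M+b_j
    \ge
    we^{-\kappa M}+\sigma-(K-2)e^{-m\delta^2/2}-21M\delta^3.
  \]
\end{lemma}

\begin{proof}
  There are $K-2$ stages of $m$ steps each.
  In each stage two classes $i,j<K$ are \emph{active}, and the base prediction is $p^{ij}$.
  The first pair is $1,2$.
  After a stage, the active class with the larger weight is paired with a class below $K$ that has not yet been active.
  While a class is waiting its base probability is 0, so its weight cannot decrease.

  For $\mu\in(0,1]$ and $x,x'\ge0$, define
  \[
    \Phi_\mu(x,x'):=\max\bigl(x,\ x',\ x+x'-\mu\sqrt{xx'}\bigr).
  \]
  This function is convex.
  As a function of either argument it attains its minimum at 0, and so it is also nondecreasing.
  Note that $\Phi_1(x,x')=\max(x,x')$.
  In each stage $\mu$ starts from $\mu_0:=(1-\delta^2)^{m/2}$
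  and is divided by $\sqrt{1-\delta^2}$ at every step, ending at 1.
  After $n$ steps put
  \[
    Z:=we^{\Reg_n-\kappa(M-n)}+6\delta\Reg_n+\Phi_\mu(b_i,b_j)+\sum_{l\text{ waiting}}b_l.
  \]
  Forming a new pair replaces $b_i+b_j$ by $\Phi_{\mu_0}(b_i,b_j)$, which loses at most $\mu_0\le e^{-m\delta^2/2}$.
  It therefore suffices to show that at each step some active label decreases $Z$ by at most $21\delta^3$.
  We find a distribution on the active labels for which this holds in expectation.

  Call the active classes 1 and 2.
  Finiteness of the regret implies that $p'(1),p'(2)>0$.
  Put $u:=1-p'(1)-p'(2)$ and $r(y):=p'(y)/(1-u)$ for $y=1,2$.
  Applying \eqref{eq:identity} to the event $y=j$ and its complement gives
  \begin{equation}\label{eq:EL}
    \E_rL_j=1-\frac{u\,(p'(j)-p(j))}{(1-u)(1-p'(j))},
    \qquad j=1,2.
  \end{equation}

  \emph{Case 1: $p'(1)>p(1)$ and $p'(2)>p(2)$.}
  Draw the label from $r$.
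  The two positive numbers $p'(j)-p(j)$ sum to $\delta-u$.
  So $u<\delta$, and both $(p'(j)-p(j))/(1-u)$ and $|r(1)-r(2)|$ are at most $\delta$.
  We have
  \[
    \E_r\frac q{p'}=\frac1{(1+\kappa)(1-u)}\ge e^{-\kappa},
  \]
  so the first term of $Z$ does not decrease in expectation.
  For the second term, $\ln x\le x-1$ gives
  \begin{align*}
    \E_r\ln\frac q{p'}
    &=-\ln(1-u)-\ln(1+\kappa)-\E_r\ln(2r)\\
    &\ge u-\kappa-(r(1)-r(2))^2
    \ge u-3.5\,\delta^2.
  \end{align*}
  For the third term, \eqref{eq:EL} and $1-p'(j)\ge0.45$ give $\E_rL_j\ge1-2.5\,u\delta$.
  Furthermore,
  \[
    L_1(y)L_2(y)=\frac{1-\delta^2}{4p'(y)(p'(y)+u)},
    \qquad y=1,2.
  \]
  The function $x\mapsto\sqrt{x/(x+u)}$ is concave for $x>0$, and so
  \[
    \E_r\sqrt{L_1L_2}
    =\frac{\sqrt{1-\delta^2}}{2(1-u)}\sum_{y=1}^2\sqrt{\frac{p'(y)}{p'(y)+u}}
    \le\sqrt{\frac{1-\delta^2}{1-u^2}}
    \le\sqrt{1-\delta^2}\,(1+u\delta).
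  \]
  The factor $\sqrt{1-\delta^2}$ cancels the increase in $\mu$.
  Since $b_1,b_2,\mu\le1$, each of the three expressions in the definition of $\Phi$
  loses at most $6u\delta$ in expectation, and hence so does their maximum.
  The expected change of $Z$ is at least $6\delta(u-3.5\,\delta^2)-6u\delta=-21\delta^3$.

  \emph{Case 2: $p'(y)\le p(y)$ for some active $y$, say $y=2$.}
  If $p'(1)>p(1)$, choose the label 2, which makes $L_1,L_2\ge1$.
  Otherwise draw the label from $r$, which makes $\E_rL_1,\E_rL_2\ge1$ by \eqref{eq:EL}.
  By convexity and monotonicity, $\Phi$ with the new value of $\mu$ does not decrease in expectation.
  Passing to that value of $\mu$ costs at most $1-\sqrt{1-\delta^2}\le\delta^2$.
  Every label that can be chosen has $p'(y)\le p(y)$,
  so the regret grows by at least $\ln(q(y)/p(y))\ge\delta-\kappa\ge0.75\,\delta$.
  The first term of $Z$ does not decrease, and the second grows by more than $\delta^2$.
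  So $Z$ does not decrease in expectation.
\end{proof}

\begin{lemma}\label{lem:kraft}
  For each $K\ge3$ there is a sequence $\Delta_N=O(N^{-1/2}\ln^{3/2}N)$ such that the following holds for all large $N$.
  Let the initial weights $b_1,\dots,b_{K-1}\in[0,1]$ have sum $\sigma$.
  Suppose that, for $q_n=f_3(p_n)$, a protector keeps these weights at most 1
  and guarantees $\Reg_n\le R$ for $n=0,\dots,N$, where $R\le\ln N$.
  Then
  \[
    e^{-R}+\sigma\le1+\Delta_N.
  \]
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:pool} with $m:=\lfloor N/(K-1)\rfloor$, $\delta:=\sqrt{2\ln m/m}$, and $w:=e^{-R}\le1$.
  Let $j$ be the resulting class, $b$ its weight, and $a:=e^{\Reg_M-R}\le1$.
  All of $\kappa M$, $M\delta^3$, $\delta R$, and $e^{-m\delta^2/2}$ are $O(N^{-1/2}\ln^{3/2}N)$.
  Hence $a+b\ge e^{-R}+\sigma-O(N^{-1/2}\ln^{3/2}N)$.

  Play $m$ more steps with the base prediction $(\frac13,\frac23)$ on the classes $j$ and $K$.
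  The candidate is $(\frac19,\frac89)$.
  Let $P$ and $Q$ be the corresponding product measures on $\{j,K\}^m$,
  and let $P'$ be the probability measure with the conditional probabilities $p'_n(j)$ and $1-p'_n(j)$.
  The price of class $j$ gives $P'\ge bP$ pointwise, and the regret bound gives $P'\ge aQ$.
  Summing $\max(bP,aQ)\ge bP+aQ-\sqrt{PQ}$ over all sequences, we obtain
  $a+b\le1+(5/\sqrt{27})^m$.
\end{proof}

\subsection*{Lower bounds in Theorem~\ref{thm:main}}

\emph{Part (c).}
Put $\Lambda:=2\ln\frac{2(K-2)}{\sigma-1}$, which is positive since $\sigma<K-1$.
Apply Lemma~\ref{lem:pool} with $\beta:=2$, $w:=0$, $m:=\lfloor N/(K-2)\rfloor$, and $\delta:=\sqrt{\Lambda/m}$.
Since $b_j\le1$, we obtain, as soon as $m\ge100\Lambda$,
\[
  R_N(\bpi)\ge\frac{\sigma-1}{12}\sqrt{\frac m\Lambda}-3.5\,(K-2)\Lambda.
\]

\emph{Part (b).}
For $\sigma=1$, Lemma~\ref{lem:kraft} gives $R_N(\bpi)\ge\min(\ln N,\ln\frac1{\Delta_N})$.

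\emph{Part (a).}
Take any $R>R_\infty(\bpi)$.
Fix a large $m$, set $\delta:=m^{-2/3}$ and $\beta:=3$,
and consider a $\bpi$-protector whose regret is at most $R$ up to time $N$.
For the first $m$ steps use the base prediction $p^{12}$ and independent labels uniform on $\{1,2\}$.
Always $\Reg_m\ge-m\ln3$.
So for large $N$, Lemma~\ref{lem:kraft} applies to the continuation of each of these $2^m$ plays,
with $R-\Reg_m$ in place of $R$.
It gives
\begin{equation}\label{eq:after}
  e^{\Reg_m-R}+b_1+\dots+b_{K-1}\le1+\Delta_{N-m}.
\end{equation}

For a sequence in $\{1,2,K\}^m$, let $P:=\prod_np_n(y_n)$ and $P':=\prod_np'_n(y_n)$.
The total mass of $P'$ is at most 1, and the overall price gives $P'\ge\pi_0P$.
Therefore
\begin{equation}\label{eq:reserve}
  P'(\{1,2\}^m)\le1-\pi_0+\pi_0(1-\delta)^m.
\end{equation}
On $\{1,2\}^m$ we have $e^{\Reg_m}=(2(1+\kappa))^{-m}/P'$,
so $\E e^{\Reg_m}\ge(1+\kappa)^{-m}/P'(\{1,2\}^m)$ by Jensen's inequality.
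For $j=1,2$, at each step
\[
  \frac{L_j(1)+L_j(2)}2\ge\sqrt{\frac{p(j)(1-p(j))}{p'(j)(1-p'(j))}}\ge\sqrt{1-\delta^2},
\]
and the weights $b_3,\dots,b_{K-1}$ do not decrease.
Taking the expectation of \eqref{eq:after} and letting $N\to\infty$, we get
\[
  \frac{e^{-R}(1+\kappa)^{-m}}{1-\pi_0+\pi_0(1-\delta)^m}+\sigma(1-\delta^2)^{m/2}\le1.
\]
As $m\to\infty$, we have $m\delta\to\infty$ and $m\delta^2\to0$.
So $e^{-R}\le(1-\pi_0)(1-\sigma)$, which proves \eqref{eq:exact}.
\qed

\subsection*{Lower bound in Theorem~\ref{thm:second}}

We use only two classes, called 0 and 1.
If the protector gives mass to other classes,
splitting that mass equally between these two increases neither of its losses.
So we can identify a prediction with the probability $s$ of label 1, and the Brier loss is $2(y-s)^2$.
Reality plays two phases, with $q=f_2(p)$ in both.

In the first phase there are $m$ steps with $p=\delta:=m^{-2/3}$, so that $q=O(\delta^2)$, and all labels are 0.
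As in \eqref{eq:reserve}, the protector gives this sequence probability at most $1-\pi_0+\pi_0(1-\delta)^m$.
Its regret is therefore at least $\ln\frac1{1-\pi_0}-o(1)$ as $m\to\infty$.
Its Brier weight is at least $b:=\pi_\Br e^{-2m\delta^2}$, which tends to $\pi_\Br$.

It remains to show that, for fixed $b<1$, a second phase of $k$ steps
can add $\ln\frac1{1-b}-o(1)$ to the regret as $k\to\infty$, uniformly over protectors.
Let $p:=\frac12+\zeta$, where $\zeta:=k^{-2/5}$, so that $q=\frac12+2\zeta/(1+4\zeta^2)$.
Let $P$ and $Q$ be the corresponding product measures on $\{0,1\}^k$.
For a prediction $s=\frac12+x$ put
\[
  \tilde s(y):=\tfrac12\exp\bigl(\tfrac12-2(y-s)^2\bigr)=\tfrac12\exp\bigl(2x(2y-1)-2x^2\bigr).
\]
Then $\tilde s(0)+\tilde s(1)=e^{-2x^2}\cosh2x\le1$.
For small $x$, $\tilde s(y)$ is within a factor $e^{O(|x|^3)}$ of the probability that $s$ gives to $y$.

Let $\tilde P$, $\tilde Q$, and $\tilde P'$ be the products of these quantities over the phase
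for the base, the candidate, and the protector.
Since $k\zeta^3\to0$, we have $\tilde P=e^{o(1)}P$ and $\tilde Q=e^{o(1)}Q$ uniformly.
The total mass of $\tilde P'$ is at most 1, and the Brier price gives $\tilde P'\ge b\tilde P$.
Draw the labels from $Q$.
By Pinsker's inequality, the expected regret in this phase is at least
\begin{equation}\label{eq:pinsker}
  \E_Q\sum_n2(q-p'_n)^2
  =\E_Q\ln\frac{\tilde Q}{\tilde P'}
  =\E_Q\ln\frac Q{\tilde P'}+o(1).
\end{equation}
Let $F$ be the event that the frequency of 1s exceeds $(p+q)/2$.
Since $k\zeta^2\to\infty$, we have $Q(F)\to1$ and $P(F)\to0$.
Hence $\tilde P'(F)\le1-b\tilde P(F^c)=1-b+o(1)$.
By the log-sum inequality, \eqref{eq:pinsker} is at least
\[
  Q(F)\ln\frac{Q(F)}{\tilde P'(F)}+Q(F^c)\ln Q(F^c)-o(1)
  \ge\ln\frac1{1-b}-o(1).
\]
Some sequence of labels gives regret at least this large.
Letting $k\to\infty$ and then $m\to\infty$ completes the proof.
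\qed

\end{document}
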